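# Lower Bounds for Scheduled and Restarted Stochastic Subgradient Methods under the Local Growth Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the accelerated stochastic subgradient (ASSG) methods of Xu, Lin and Yang can be improved by better schedules or better inner solvers. Suppose that stochastic subgradients are bounded by $G$, that the initial gap is at most $\epsilon_0$, and that the local growth condition holds on the $\epsilon$-sublevel set with parameters $(c,\theta)$. Put $\kappa=cG/\epsilon^{1-\theta}\ge2$, and let $K=\ln(\epsilon_0/2\epsilon)\to\infty$. We obtain three results on reaching accuracy $2\epsilon$.

(i) A method whose output is a predetermined linear combination of subgradients needs $(1-o(1))(\kappa^2-1)K\ln(K/\delta)$ of them for failure probability $\delta\le1/20$. It needs $(\frac12-o(1))(\kappa^2-1)K^2$ of them in expectation. Its query points may be arbitrary.

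(ii) The same bounds hold for restart schemes with **arbitrary translation-equivariant inner solvers** that pass only a point between short stages of prescribed lengths. The first bound then requires $\ln K=o(\ln(1/\delta))$ and stage lengths $o(\kappa^2\ln(1/\delta))$. The second requires stage lengths $o(\kappa^2K)$.

(iii) The plain stochastic subgradient method with explicit step sizes attains both bounds, with $\kappa^2$ in place of $\kappa^2-1$.

In particular, no predetermined schedule converges linearly in expectation on all sharp problems. The best rate is $\exp(-\Theta(\sqrt T/\kappa))$.

## 1. Introduction

We consider the stochastic convex program
$$\min_{w\in\mathcal K}F(w)=\mathrm E_\xi[f(w;\xi)],\tag{1}$$
where $\mathcal K\subseteq\mathbb R^d$ is closed and convex and each $f(\cdot;\xi)$ is convex. Write $\mathcal K_*\neq\emptyset$ for the optimal set, $F_*$ for the optimal value, and $\mathcal S_\epsilon=\{w\in\mathcal K:F(w)\le F_*+\epsilon\}$. The stochastic subgradient (SSG) method iterates
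$$w_{s+1}=\Pi_{\mathcal K}[w_s-\eta_sg_s],\qquad g_s=\partial f(w_s;\xi_s).\tag{2}$$

Xu, Lin and Yang (2016) accelerated (2) under the local growth condition (LGC)
$$\mathrm{dist}(w,\mathcal K_*)\le c\,(F(w)-F_*)^\theta\qquad\text{for all }w\in\mathcal S_\epsilon.\tag{3}$$
If $G$ bounds the subgradients and $\epsilon_0$ bounds the initial gap, their results can be expressed through
$$\mu=\frac{\epsilon^{1-\theta}}{c},\qquad \kappa=\frac G\mu,\qquad K=\ln\frac{\epsilon_0}{2\epsilon}.$$
Their method ASSG-c runs $\lceil\log_2(\epsilon_0/\epsilon)\rceil$ stages of about $1728\,\kappa^2\ln(K/\delta)$ steps inside shrinking balls. It returns a $2\epsilon$-optimal point with probability $1-\delta$. Their guarantee in expectation costs $O(\kappa^2K(K+\ln\kappa))$ steps. They note that the high-probability bound is optimal up to at most a logarithmic factor.

For sharp problems ($\theta=1$), the logarithms are the entire rate of convergence. They appear to come from a union bound over stages, so one might hope to remove them with a finer analysis, other step sizes, momentum, clipping or a better inner solver.

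We show that these changes cannot remove them. The reason is that a stage does not know whether the preceding stages went wrong. A burst of misleading subgradients can therefore be repaired only if enough movement was reserved for it in advance. We measure this reserve with a potential function. A stage of $t\ll\kappa^2\ln(1/\delta)$ calls can shrink it by a factor of only about $\exp(t/(\kappa^2\ln(1/\delta)))$, whatever the stage computes.

Call a method *$t$-additive* if, on unconstrained problems, its output is a sum of terms that depend on disjoint blocks of at most $t$ consecutive subgradients. The results below assume $\kappa\ge2$.

- In Section 4, we prove that a $t$-additive method with $T$ calls and failure probability $\delta$ satisfies
$$T+2Kt\ge(1-o(1))(\kappa^2-1)K\ln(1/\delta)$$
when $\delta\to0$ and $\ln K=o(\ln(1/\delta))$. Accuracy in expectation requires $\sqrt{2T/(\kappa^2-1)}+2t/(\kappa^2-1)\ge K-O(K^{3/4})$. For $t=1$ we obtain the factor $\ln(K/\delta)$ for every $\delta\le1/20$.
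- In Section 5, we give step sizes with which (2) needs only $(1+o(1))\kappa^2K\ln(K/\delta)$ calls with high probability, or $(\frac12+o(1))\kappa^2K^2$ calls in expectation, as $K\to\infty$. No ball constraint or regularizer is used.
- In Section 6, we apply these results to the variants of ASSG and to sharp problems.

## 2. Related Work

The closest work is Xu et al. (2016). It builds on the multistage methods of Hazan and Kale (2011) and Juditsky and Nesterov (2014), and on the restarted subgradient method of Yang and Lin (2018). Geometric step decay for deterministic sharp problems goes back to Shor and to Goffin (1977). Davis, Drusvyatskiy and Charisopoulos (2019) treat sharp weakly convex problems under a second-moment assumption. They obtain $O(\kappa^2K^3/\delta^2)$ for plain step decay and $O(\kappa^2K\ln(K/\delta))$ for a restarted ensemble method. With subgradient steps, both of their methods are additive in our sense.

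Ramdas and Singh (2013) proved a lower bound of order $\epsilon^{-2(1-\theta)}$ for $\theta<1$, which does not address the logarithms. Our bounds cannot hold for all algorithms. In one dimension, noisy binary search needs only $O(\kappa^2(K+\ln(1/\delta)))$ calls (Burnashev and Zigangirov, 1974; Feige et al., 1994; Gretta and Price, 2023). Probabilistic bisection also converges linearly in expectation (Waeber et al., 2013). Our results thus separate additive methods from methods that keep a history.

Several papers prove limits on step sizes in other settings. Cevher and Vu (2017) consider linear convergence with a constant step. Ge et al. (2019) consider the last iterate for least squares, and Jain et al. (2019) consider infinite-horizon schedules under strong convexity. Van Parys (2026) studies optimal failure exponents of subgradient schedules by a change of measure. We know of no earlier lower bound with the product $K\ln(1/\delta)$ that allows arbitrary inner solvers or identifies the leading constant.

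We borrow three tools. The bit sources in Section 3.2 are those of Santha and Vazirani (1986). The comparison of probabilities through Rényi divergences in Appendix A is standard in differential privacy (Bun and Steinke, 2016; Mironov, 2017). The suffix-average recursion in Section 5 follows Shamir and Zhang (2013).

## 3. Preliminaries

**Assumption 1.** A point $w_0\in\mathcal K$ with $F(w_0)-F_*\le\epsilon_0$ is given. An oracle call at $w$ draws a fresh $\xi$ and returns $\partial f(w;\xi)$, which has Euclidean norm at most $G$ and mean in $\partial F(w)$.

**Assumption 2.** The LGC (3) holds with $c>0$ and $\theta\in(0,1]$ for the target $\epsilon$.

**Remark:** A method may know all of these parameters. Throughout, $\kappa\ge2$, $K\ge1$ and $\bar\kappa^2=\kappa^2-1$. A method is *$\delta$-reliable* if its output satisfies $F(\widehat w)-F_*\le2\epsilon$ with probability at least $1-\delta$ on every problem obeying both assumptions. It is *accurate in expectation* if $\mathrm E[F(\widehat w)]-F_*\le2\epsilon$ on every such problem.

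Our upper bound uses the LGC only through the following known fact.

**Lemma 1** (Yang and Lin, 2018; see also Xu et al., 2016, Section 3). *Under Assumption 2, if $w\in\mathcal K$ and $w^\dagger$ is its projection onto $\mathcal S_\epsilon$, then $F(w)-F(w^\dagger)\ge\mu\|w-w^\dagger\|$.*

### 3.1 Additive Methods

**Definition.** A method making $T$ oracle calls is *$t$-additive* if the following holds when $\mathcal K=\mathbb R^d$. For each value of its random seed, there are a partition of $\{1,\dots,T\}$ into intervals $B_1,B_2,\dots$ of length at most $t$, and maps $\phi_1,\phi_2,\dots$, such that
$$\widehat w=w_0+\sum_k\phi_k\big((g_s)_{s\in B_k}\big).$$
The maps are arbitrary. The query points may depend on the entire past.

**Observation 1.** SSG with any predetermined step sizes, momentum coefficients and averaging weights is $1$-additive. So are the regularized variant ASSG-r and the simple variant ASSG-s of Xu et al. (2016), with any parameters.

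Indeed, unrolling these recursions gives $\widehat w=w_0+\sum_sh_sg_s$ with fixed numbers $h_s$. Clipping or normalizing each $g_s$ by a predetermined rule preserves $1$-additivity.

**Observation 2.** Consider a restart scheme whose $k$-th stage receives only $w_{k-1}$, observes a prescribed number $t_k\le t$ of subgradients, and returns $w_k$. Suppose that, for fixed observations, translating $w_{k-1}$ translates $w_k$ by the same vector. Then the scheme is $t$-additive.

Here $\phi_k=w_k-w_{k-1}$. This covers ASSG-c with any radii and step sizes. Within a stage, the solver may adapt its steps, take votes or backtrack. Methods that carry an adaptive step size from one stage to the next are not covered.

### 3.2 The Hard Instances

Let $d=1$, $\mathcal K=\mathbb R$, $w_0=0$, $\gamma=1/\kappa$ and $R=\epsilon_0/\mu$. For $x\in\{-R,R\}$, define
$$f(w;\xi)=\begin{cases}G|w-x|&\text{with probability }\gamma,\\ Gw&\text{with probability }(1-\gamma)/2,\\ -Gw&\text{with probability }(1-\gamma)/2.\end{cases}\tag{4}$$
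At the kink the oracle returns $G$. Then $F(w)=\mu|w-x|$. On $\mathcal S_\epsilon$ we have $|w-x|=c\,\epsilon^{\theta-1}F(w)\le cF(w)^\theta$, so both assumptions hold. A point is $2\epsilon$-optimal exactly when it is within $r_0=2\epsilon/\mu$ of $x$, and $R/r_0=e^K$. In higher dimensions, apply (4) to the first coordinate.

Each answer has the form $g_s=Gb_s$ with a bit $b_s\in\{-1,1\}$. Call a law on bit strings a *source* if each bit has conditional mean in $[-\gamma,\gamma]$ given the earlier bits. For any fixed seed and any query rule, the bits produced by (4) form a source. Conditioning a source on a prefix leaves a source on the remaining bits.

## 4. Lower Bounds for Additive Methods under LGC

We first measure how far a source can reliably move a function of the bits. For a real function $Y$ of a bit string and $\ell\ge0$, let
$$U(Y,\ell)=\min\{y:\ P(Y\le y)\ge e^{-\ell}\text{ for every source }P\},$$
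$$W(Y,\ell)=U(Y,\ell)+U(-Y,\ell).$$
The minimum exists because $Y$ takes finitely many values. The *width* $W(Y,\ell)$ is nonincreasing in $\ell$ and may be negative.

**Lemma 2.** *Let $Z$ be a function of a prefix of the bits, and $Y$ a function of the remaining bits.*

*(a) $W(Z+Y,\ell+\ell')\le W(Z,\ell)+W(Y,\ell')$.*

*(b) If sources $P_\pm$ and points $x_\pm$ satisfy $P_\pm(|Y-x_\pm|>r)<e^{-\ell}$, then $W(Y,\ell)\ge x_+-x_--2r$.*

*(c) If some source $P$ and point $x$ satisfy $P(|Z+Y-x|>r)<e^{-\ell}$, then $W(Y,\ell)\ge-2r$.*

*Proof.* (a) By conditioning on the prefix, every source gives probability at least $e^{-\ell-\ell'}$ to the event $\{Z\le U(Z,\ell),\ Y\le U(Y,\ell')\}$. The same holds for $-Z$ and $-Y$.

(b) The hypotheses force $U(Y,\ell)\ge x_+-r$ and $U(-Y,\ell)\ge-x_--r$.

(c) For some value of the prefix, the conditional probability is below $e^{-\ell}$. Apply (b) to that conditional source with $x_+=x_-=x-Z$. ∎

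The next lemma says that the width of a single block, suitably averaged over levels, is never positive. It holds for every function of the block, which is why the inner solver can be arbitrary. Its proof is in Appendix A.

**Lemma 3.** *Let $Z$ be any function of $n$ bits, let $\tau\in(0,1]$, and let $\sqrt M\ge\sqrt{2n}/\bar\kappa+2\sqrt{\ln(2/\tau)}$. Then*
$$\int_0^1W(Z,\tau+M\sigma^2)\,d\sigma\le0.$$

We now build the potential. Write $\bar T=T/\bar\kappa^2$ and $\bar t=t/\bar\kappa^2$.

**Lemma 4.** *Let $Y$ be a function of $T$ bits that is a sum of functions of disjoint intervals of length at most $t$. Fix $\zeta\in(0,1]$ and put*
$$J=\ln(200(1+\bar T)),\qquad M=2(1+\zeta)\bar t+\frac{12J}{\zeta^2},\qquad Q=(1+5\zeta)\bar T+\frac{4J}\zeta.$$
*There are an integer $N\le1+\bar T$, numbers $M_1,\dots,M_N\in(0,M]$ with $\sum_kM_k\le2Q$, and nonincreasing functions $\Psi_0,\dots,\Psi_N$ on $(0,\infty)$ with*
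$$\Psi_N=0,\qquad\Psi_0(\Lambda)\ge\int_0^1W(Y,\tfrac1{100}+\Lambda\sigma^2)\,d\sigma,$$
*for which the following holds. Whenever $\Lambda,r>0$ and some source and point satisfy*
$$P(|Y-x|>r)<e^{-(\Lambda+M+1)},\tag{5}$$
*we have*
$$\Psi_{k-1}(\Lambda)+2r\le e^{M_k/(2\Lambda)}\big(\Psi_k(\Lambda)+2r\big),\qquad k=1,\dots,N.\tag{6}$$
*In particular, (5) implies*
$$\int_0^1\big(W(Y,\tfrac1{100}+\Lambda\sigma^2)+2r\big)\,d\sigma\le2r\,e^{Q/\Lambda},\tag{7}$$
*and the integrand is nonnegative.*

*Proof.* Merge consecutive intervals, closing each group as soon as its length reaches $\bar\kappa^2J/\zeta^2$. This gives $Y=Z_1+\dots+Z_N$, where $N\le1+\zeta^2\bar T/J$ and $Z_k$ depends on $n_k\le t+\bar\kappa^2J/\zeta^2$ bits. Set
$$\tau=2e^{-J},\qquad M_k=2(1+\zeta)n_k/\bar\kappa^2+8J/\zeta.$$
Then $N\tau\le1/100$, $M_k\le M$ and $\sum_kM_k\le2Q$. Since $(a+b)^2\le(1+\zeta)a^2+2b^2/\zeta$, Lemma 3 applies to $Z_k$ with $M_k$ and $\tau$.

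Let $Y_k=Z_{k+1}+\dots+Z_N$, and define
$$\Psi_k(\Lambda)=\int_0^1W\big(Y_k,(N-k)\tau+\Lambda\sigma^2\big)\,d\sigma.$$
These functions are nonincreasing and have the stated properties at $k=0$ and $k=N$. Lemma 2(a) and Lemma 3 give
$$\Psi_{k-1}(\Lambda+M_k)\le\Psi_k(\Lambda).\tag{8}$$
A change of variables gives, for any $\Lambda'>0$,
$$\sqrt{\Lambda'}\,\big(\Psi_{k-1}(\Lambda')+2r\big)=\int_0^{\sqrt{\Lambda'}}\Big(W\big(Y_{k-1},(N-k+1)\tau+y^2\big)+2r\Big)dy.$$
By (5) and Lemma 2(c), the integrand is nonnegative for $y^2\le\Lambda+M$. Compare $\Lambda'=\Lambda$ with $\Lambda'=\Lambda+M_k$ and use (8):
$$0\le\Psi_{k-1}(\Lambda)+2r\le\sqrt{1+M_k/\Lambda}\,\big(\Psi_k(\Lambda)+2r\big).$$
This proves (6), and iterating proves (7). The integrand in (7) is nonnegative by Lemma 2(b). ∎

### 4.1 The High-Probability Bound

**Theorem 1.** *Let $L=\ln(1/\delta)\ge1$ and $\zeta=(\ln(400KL)/L)^{1/3}$. Every $\delta$-reliable $t$-additive method with $T$ calls satisfies*
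$$T+2Kt\ge(1-22\zeta)\,(\kappa^2-1)\,K\ln(1/\delta).$$

**Remark:** We have $\zeta\to0$ when $L\to\infty$ and $\ln K=o(L)$. This includes $\delta=(\epsilon/\epsilon_0)^a$ for any fixed $a>0$ as $K\to\infty$. Some term involving $t$ is necessary, since one long stage could run noisy binary search.

*Proof.* We may assume $\zeta\le1$ and $\bar T\le KL$, since otherwise the claim is trivial. Then $J\le\ln(400KL)$, so $J/\zeta^2\le\zeta L$.

Fix a seed for which the failure probabilities on the two instances (4) sum to at most $2\delta$. The output is then a function $Y$ as in Lemma 4, and there are sources with
$$P_\pm(|Y\mp R|>r_0)\le2\delta<e^{-(L-1)}.$$

Put $\Lambda=L-2-M$. If $\Lambda>0$, then (5) holds with $r=r_0$. By Lemma 2(b), the integrand in (7) is at least $2R$. Hence $K\Lambda\le Q$, an inequality that also holds trivially when $\Lambda\le0$.

Substitute the values of $M$ and $Q$, and use $K\ge1$ and $J\ge2$. This gives
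$$(1+5\zeta)(\bar T+2K\bar t)\ge K(L-17J/\zeta^2)\ge(1-17\zeta)KL.$$
Finally, $(1-17\zeta)/(1+5\zeta)\ge1-22\zeta$. ∎

### 4.2 The Bound in Expectation

**Theorem 2.** *There is a universal constant $C$ such that every $t$-additive method with $T$ calls that is accurate in expectation satisfies*
$$\sqrt{\frac{2T}{\kappa^2-1}}+\frac{2t}{\kappa^2-1}\ge K-CK^{3/4}.$$
*In particular, $T\ge(\frac12-o(1))(\kappa^2-1)K^2$ when $K\to\infty$ and $t=o(\kappa^2K)$.*

**Remark:** An error of size $e^j\epsilon$ must have probability $O(e^{-j})$. The required confidence therefore grows with the scale, and the proof lets $\Lambda$ grow with it.

*Proof.* We may assume $\bar T\le K^2/2$ and $\bar t\le K/2$. Fix a seed for which the expected distances to the two minimizers sum to at most $2r_0$. Apply Lemma 4 to the output with $\zeta=K^{-1/4}$, so that $M\le2\bar t+O(K^{3/4})$. By Markov's inequality, (5) holds at both $x=R$ and $x=-R$, for every $\Lambda>0$, with
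$$r=r(\Lambda):=r_0e^{\Lambda+M+2}.$$

Define
$$\Lambda_N=K^{3/4},\qquad\Lambda_{k-1}=\Lambda_k+\frac{M_k}{2\Lambda_k},\qquad X_k=\Psi_k(\Lambda_k)+2r(\Lambda_k).$$
Monotonicity of $\Psi_{k-1}$ and (6) give
$$X_{k-1}\le e^{\Lambda_{k-1}-\Lambda_k}X_k+2r(\Lambda_{k-1}).$$
Thus $X_k/(2r(\Lambda_k))$ equals $1$ at $k=N$ and grows by at most $1$ each time $k$ decreases. Lemma 2(b) gives $X_0\ge2R$. Hence $R\le(N+1)r(\Lambda_0)$, that is,
$$K\le\Lambda_0+M+2+\ln(N+1).\tag{9}$$

On the other hand,
$$\Lambda_0^2=\Lambda_N^2+\sum_kM_k\Big(1+\frac{M_k}{4\Lambda_k^2}\Big)\le\big(1+O(K^{-1/4})\big)\,2\bar T+O(K^{3/2}).$$
So $\Lambda_0\le\sqrt{2\bar T}+O(K^{3/4})$, and (9) proves the claim. ∎

### 4.3 Predetermined Coefficients at Every Confidence Level

**Theorem 3.** *As $K\to\infty$, uniformly in $\kappa\ge2$ and $\delta\in(0,1/20]$, every $\delta$-reliable $1$-additive method satisfies*
$$T\ge(1-o(1))(\kappa^2-1)\,K\ln(K/\delta).$$

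**Remark:** For these methods the union bound over scales is necessary. Even at constant confidence, they need order $\kappa^2K\ln K$ calls.

*Proof.* If $\ln(1/\delta)>\ln^2K$, Theorem 1 gives the result. Assume otherwise, and fix a seed as in the proof of Theorem 1. A function of one bit is affine. After shifting both targets by the same constant, the output is therefore $\sum_sh_sb_s$.

*Step 1: splitting the run into windows.* Let
$$\rho_k=r_0+\gamma\sum_{s>k}|h_s|+2\Big(\sum_{s>k}h_s^2\Big)^{1/2}.$$
Say that the run with target $x$ is *lost at $k$* if $|x-\sum_{s\le k}h_sb_s|>\rho_k$. Apply Chebyshev's inequality to the martingale part of $\sum_{s>k}h_sb_s$. It shows that a lost run fails with conditional probability at least $3/4$. Hence, for either target, the run is ever lost with probability at most $3\delta<1/4$.

This has two consequences. First, $\rho_0\ge R$, because the targets are $2R$ apart. Second, $|h_k|\le\rho_k$. Otherwise one value of $b_k$ would make the run lost at $k$, and each value has conditional probability at least $1/4$. It follows that $\rho_{k-1}\le4\rho_k$.

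Put $B=\ln K$, $n=\lfloor K/(B+2)\rfloor$ and $k_0=T$. For $i=1,\dots,n$, let $k_i$ be the largest $k$ with $\rho_k\ge e^B\rho_{k_{i-1}}$. These indices exist because $\rho_{k_i}\le e^{i(B+2)}r_0$ and $\rho_0\ge e^Kr_0$. Define
$$Y^{(i)}=\sum_{k_i<s\le k_{i-1}}h_sb_s,\qquad r_i=\rho_{k_{i-1}},\qquad p_i=\inf_{P,\,x}P\big(|Y^{(i)}-x|>r_i\big),$$
where $P$ ranges over sources.

Given the first $k_i$ bits, the run is lost at $k_{i-1}$ with probability at least $p_i$. Thus $\prod_i(1-p_i)\ge1-3\delta$, which gives $\sum_ip_i\le4\delta$. At least $(1-1/B)n$ windows therefore have $p_i\le4B\delta/n$. Call them *good*.

*Step 2: each window is wide.* Let $H=\sum|h_s|$ and $V=\sum h_s^2$ over window $i$. Take independent bits with means $\gamma\,\mathrm{sign}(h_s)$, and put $X=Y^{(i)}-\gamma H$. Then $X$ is centered, with variance $v\ge3V/4$.

Each bit has kurtosis at most $7/3$, so $\mathrm EX^4\le3v^2$. Hölder's inequality gives
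$$\mathrm EX_+=\tfrac12\mathrm E|X|\ge\sqrt{v/12}\ge\sqrt V/4.$$
By the Paley–Zygmund inequality, $P(X>\sqrt V/16)\ge3/64>1-e^{-1/50}$. The same argument applies to $-Y^{(i)}$, so
$$W(Y^{(i)},\tfrac1{50})\ge2\gamma H+\frac{\sqrt V}8\ge\frac{\rho_{k_i}-r_i}{16}\ge\frac{(e^B-1)r_i}{16}.\tag{10}$$

*Step 3: each good window is long.* Consider a good window of length $\bar\kappa^2\bar T_i$, and write $L'=\ln(K/\delta)$. We claim that $\bar T_i\ge(1-o(1))BL'$.

We may assume $\bar T_i\le BL'$. Apply Lemma 4 to $Y^{(i)}$ with $\zeta=B^{-1/4}$. Then $J=O(\ln\ln K)$ and $M=o(L')$. Condition (5) holds with $r=r_i$ and
$$\Lambda=\ln\frac n{5B\delta}-M-1=(1-o(1))L'.$$
Restrict the integral in (7) to $\sigma\le1/(10\sqrt\Lambda)$ and use (10). This yields $e^B\le320\sqrt\Lambda\,e^{Q/\Lambda}$. Since $\ln\Lambda=o(B)$, we get $Q\ge(1-o(1))BL'$, which proves the claim.

The good windows are disjoint, and there are $(1-o(1))K/B$ of them. Summing their lengths completes the proof. ∎

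## 5. A Matching Variant of SSG

We now show that the constants in Section 4 are attained by (2) itself. The step size decays by a factor close to one between stages, and only the final stage is averaged. Stages are numbered downwards.

> **Algorithm 1: SSG with slow step decay**
>
> **Input:** $w_0$, a number $\alpha\in(0,1/64]$, and levels $L_i$ with $L_0\ge\alpha^{-2}$ and $L_{i-1}\le L_i\le(1+\alpha^2)L_{i-1}$.
>
> 1. Set $D_i=(1+\alpha)^i\epsilon/(36\mu)$ and $\Lambda_i=L_i/(1-2\sqrt\alpha)^2$. Let $I$ be the least integer with $\alpha D_I\ge\epsilon_0/\mu$. Start at $w_1=w_0$.
> 2. For $i=I,\dots,1$, continue (2) for $n_i=\lceil\alpha\kappa^2\Lambda_i\rceil$ steps of size $\alpha D_{i-1}/(\mu n_i)$.
> 3. In stage $0$, continue (2) for $n_0=\lceil2\kappa^2\Lambda_0\rceil$ steps of size $D_0/(\mu n_0)$.
>
> **Output:** the average $\widehat w$ of the points queried in stage $0$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and let $\alpha=\min\{1/64,(\ln K)^{-1/2}\}$. Algorithm 1 is $1$-additive, and its number of calls $T$ satisfies the following.*

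*(a) With $L_i=\max\{\alpha^{-2},\ln((2I+3)/\delta)\}$ for all $i$, it is $\delta$-reliable and $T\le(1+o(1))\kappa^2K\ln(K/\delta)$.*

*(b) With $L_i=\max\{\alpha^{-2},\ln(2I+2)\}+\alpha i$, it is accurate in expectation and $T\le(\frac12+o(1))\kappa^2K^2$.*

*The $o(1)$ terms vanish as $K\to\infty$, uniformly in all other parameters.*

**Remark:** The theorem holds in every dimension, on every closed convex domain, and without uniqueness of the minimizer. The $o(1)$ terms decay slowly, so it identifies the limiting constants and is not a practical tuning rule.

For the analysis, let $i(s)$ be the stage containing step $s$. Write $w_s^\dagger$ for the projection of $w_s$ onto $\mathcal S_\epsilon$, and set
$$d_s=\|w_s-w_s^\dagger\|,\qquad H_s=\sum_{j\ge s}\eta_j,\qquad V_s=G^2\sum_{j\ge s}\eta_j^2.$$
At the first step $s_i$ of stage $i$,
$$\mu H_{s_i}=D_i,\qquad V_{s_i}\le\frac{D_i^2}{2\Lambda_i}.\tag{11}$$
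The second bound follows by induction on $i$. Stage $i\ge1$ contributes at most $\alpha D_{i-1}^2/\Lambda_i$ to $V_{s_i}$, and $1/\Lambda_{i-1}\le(1+\alpha^2)/\Lambda_i$.

Let $e_s=(w_s-w_s^\dagger)/d_s$, with $e_s=0$ if $d_s=0$. Let $\bar g_s$ be the conditional mean of $g_s$, and put $\nu_s=\eta_s\langle\bar g_s-g_s,e_s\rangle$. The $\nu_s$ are martingale differences, each confined to a predictable interval of length $2\eta_sG$. Nonexpansiveness of the projection gives
$$d_{s+1}^2\le d_s^2-2\eta_sd_s\langle g_s,e_s\rangle+\eta_s^2G^2.\tag{12}$$

We need one more lemma, which is proved in Appendix B.

**Lemma 5.** *There are events $\mathcal E_0,\dots,\mathcal E_I$ with $\Pr(\mathcal E_k)\le2e^{-L_k}$ such that $d_s\le3D_{i(s)}$ whenever no $\mathcal E_k$ with $k\ge i(s)$ occurs.*

*Proof of Theorem 4.* Additivity follows from Observation 1. We have $\alpha I=(1+o(1))K$ and
$$T\le I+1+\kappa^2\Big(2\Lambda_0+\alpha\sum_{i=1}^I\Lambda_i\Big).$$
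Substituting the two choices of $L_i$ gives the stated bounds on $T$.

(a) Suppose that no $\mathcal E_k$ occurs. Sum (12) over stage $0$, and use convexity and (11):
$$\sum_{s\ge s_0}\eta_s\big(F(w_s)-F(w_s^\dagger)\big)\le\frac92D_0^2+\frac14D_0^2+\sum_{s\ge s_0}\min\{d_s,3D_0\}\,\nu_s.$$
By the Azuma–Hoeffding inequality and (11), the last sum exceeds $3D_0^2$ with probability at most $e^{-\Lambda_0}$. Otherwise, dividing by $H_{s_0}=D_0/\mu$ gives
$$F(\widehat w)-F_*\le\epsilon+8\mu D_0\le2\epsilon.$$
The total failure probability is at most $(2I+3)e^{-L_0}\le\delta$.

(b) Let $q$ be the first step at which either $d_q>3D_{i(q)}$ or stage $0$ begins, and put $D=D_{i(q)}$. A step in stage $i$ has length at most $\alpha D_i$, so $d_q\le(3+\alpha)(1+\alpha)D\le4D$. Lemma 5 gives $D\le D_0+\sum_kD_k\mathbf 1_{\mathcal E_k}$. Hence
$$\mathrm E[D]\le D_0+\sum_{k=0}^I2D_0e^{\alpha k-L_k}\le2D_0.\tag{13}$$

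Condition on the history before step $q$. For $q\le s\le s_0$, let $A_s=H_s^{-1}\sum_{j\ge s}\eta_j\mathrm E[F(w_j)]$. For any $v\in\mathcal K$ determined before step $s$, telescoping $\|w_j-v\|^2$ gives
$$A_s-\mathrm E[F(v)]\le\frac{\mathrm E\|w_s-v\|^2+V_s}{2H_s}.$$
Take $s=q$ and $v=w_q^\dagger$. Since $\mu H_q\ge D/2$, we obtain $A_q\le F_*+\epsilon+17\mu D$.

For $q\le s<s_0$, take $v=w_s$. Since $V_s\le D_{i(s)}^2/2$ and $\mu H_{s+1}\ge D_{i(s)}/2$,
$$A_{s+1}-A_s=\frac{\eta_s}{H_{s+1}}\big(A_s-\mathrm E[F(w_s)]\big)\le\frac{\eta_sV_s}{2H_sH_{s+1}}\le\mu^2\eta_s.$$
These increments sum to at most $\mu D$. By convexity, the conditional mean of $F(\widehat w)$ is at most $A_{s_0}\le F_*+\epsilon+18\mu D$. Now (13) gives $\mathrm E[F(\widehat w)]-F_*\le\epsilon+36\mu D_0=2\epsilon$. ∎

## 6. Applications

### 6.1 The Variants of ASSG

ASSG-c has long stages, so the terms involving $t$ in Theorems 1 and 2 matter. It also has at least $K$ stages of equal length, which is enough to bound these terms.

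**Corollary 1.** *Consider a restart scheme as in Observation 2 with at least $K$ stages of equal length.*

*(a) If it is $\delta$-reliable, then $T\ge(\frac13-o(1))(\kappa^2-1)K\ln(1/\delta)$ as $\delta\to0$ with $\ln K=o(\ln(1/\delta))$.*

*(b) If it is accurate in expectation, then $T\ge(\kappa^2-1)K^2/6$ for all sufficiently large $K$.*

*Proof.* We have $Kt\le T$, so (a) follows from Theorem 1. For (b), put $y=\sqrt{2\bar T}/K$. Theorem 2 gives $y+y^2\ge1-o(1)$, so eventually $y^2\ge1/3$. ∎

Thus, in the regime of part (a), no translation-equivariant inner solver improves the order of the complexity of ASSG-c.

ASSG-r and ASSG-s are $1$-additive, so Theorems 2 and 3 apply to them under every tuning. This has two consequences for the statements of Xu et al. (2016).

- Their high-probability complexity for ASSG-r is displayed with $\log(1/\delta)$, while its stage length contains $\log(K/\delta)$. Theorem 3 shows that the larger factor is needed.
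- They prove an $O(\kappa^2K)$ bound in expectation for ASSG-s under *global* growth with $\theta\le1/2$. Theorem 2 shows that this bound extends neither to local growth nor to $\theta=1$.

There is no conflict with known results under global growth for $\theta<1$. In that case the instances (4) depend on $\epsilon$ and have only been required to satisfy (3) on $\mathcal S_\epsilon$.

### 6.2 Sharp and Piecewise Linear Minimization

Call a problem *sharp* if $\mathrm{dist}(w,\mathcal K_*)\le c(F(w)-F_*)$ on all of $\mathcal K$. Empirical hinge loss with an $\ell_1$ regularizer is an example. Here $\kappa=cG$, and the piecewise linear instances (4) are sharp and do not depend on $\epsilon$. Solving Theorem 2 and Theorem 4(b) for $\epsilon$ gives the following.

**Corollary 2.** *Let $\Delta_T$ be the best worst-case expected gap that a $1$-additive method with $T$ calls can achieve on sharp problems satisfying Assumption 1, where $\kappa=cG\ge2$. As $T/\kappa^2\to\infty$,*
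$$(1-o(1))\frac{\sqrt{2T}}{\kappa}\le\ln\frac{\epsilon_0}{\Delta_T}\le(1+o(1))\frac{\sqrt{2T}}{\sqrt{\kappa^2-1}}.$$

Theorem 2 also shows that an additive method can converge linearly in expectation on this class only if one block contains a constant fraction of all its oracle calls.

## 7. Conclusion

For methods with predetermined coefficients, we have determined the asymptotic complexity under the LGC up to the factor $\kappa^2/(\kappa^2-1)$. It is $\kappa^2K\ln(K/\delta)$ with high probability and $\frac12\kappa^2K^2$ in expectation. Arbitrary translation-equivariant inner solvers with short stages do not improve these constants, either in expectation or when $\ln K=o(\ln(1/\delta))$. For such general solvers, we have not determined the complexity when $\ln(1/\delta)=O(\ln K)$.

## Appendix A. Proof of Lemma 3

*A comparison inequality.* Suppose that two laws $P,P'$ on $n$ bits have conditional log-odds that differ by at most $\Delta$ after every prefix. For one bit, the function $\lambda\mapsto\ln\mathrm E_{P'}(P'/P)^\lambda$ vanishes at $\lambda=-1$ and at $\lambda=0$. Its second derivative is the variance of a variable with range at most $\Delta$, so it is at most $\Delta^2/4$. The function is therefore at most $\lambda(1+\lambda)\Delta^2/8$ for $\lambda\ge0$.

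Conditioning bit by bit gives $\mathrm E_{P'}(P'/P)^\lambda\le\exp(\lambda(1+\lambda)n\Delta^2/8)$. For any nonempty event $E$ and $\lambda>0$, Hölder's inequality then yields
$$-\ln P(E)\le(1+\lambda)\frac{n\Delta^2}8+\Big(1+\frac1\lambda\Big)\big(-\ln P'(E)\big).$$
Optimizing over $\lambda$, we obtain
$$\sqrt{-\ln P(E)}\le\Delta\sqrt{n/8}+\sqrt{-\ln P'(E)}.\tag{14}$$
For two sources we may take $\Delta=4\,\mathrm{artanh}(1/\kappa)\le4/\bar\kappa$. The first term on the right is then at most $\omega:=\sqrt{2n}/\bar\kappa$.

*The main step.* We claim that, for every $\sigma\in[0,1]$,
$$U(Z,\tau+M\sigma^2)+U(-Z,\tau+M(1-\sigma)^2)\le0.\tag{15}$$
The lemma follows by integrating (15) and substituting $\sigma\mapsto1-\sigma$ in the second term.

Suppose that (15) fails. Choose $y$ with
$$-U(-Z,\tau+M(1-\sigma)^2)<y<U(Z,\tau+M\sigma^2),$$
and let $E=\{Z\le y\}$. By the definition of $U$, there are sources $P_0,P_1$ with
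$$P_0(E)<e^{-\tau-M\sigma^2},\qquad P_1(E^c)<e^{-\tau-M(1-\sigma)^2}.$$
In particular, both $E$ and $E^c$ are nonempty. Put $a=\sqrt{-\ln P_0(E)}$ and $b=\sqrt{-\ln P_1(E^c)}$, so that $a+b>\sqrt M$. There are three cases.

1. Suppose $P_0(E)>1/2$. Then $a\le\sqrt{\ln2}$. Also $P_0(E^c)\ge1-e^{-\tau}\ge\tau/2$, so (14) gives $b\le\omega+\sqrt{\ln(2/\tau)}$.
2. Suppose $P_1(E^c)>1/2$. Then the same bounds hold with $a$ and $b$ exchanged.
3. Suppose $P_0(E)\le1/2\le P_1(E)$. Define $P_u$ for $u\in[0,1]$ by interpolating the conditional log-odds linearly. By continuity, $P_u(E)=1/2$ for some $u$. Then (14) gives $a\le u\omega+\sqrt{\ln2}$ and $b\le(1-u)\omega+\sqrt{\ln2}$.

In every case $a+b\le\omega+2\sqrt{\ln(2/\tau)}\le\sqrt M$, a contradiction. ∎

## Appendix B. Proof of Lemma 5

Let $\mathcal E_k$ be the event that at least one of the following occurs:

- $\sum_{j=s_k}^s\nu_j>(1-2\sqrt\alpha)D_k$ for some $s\ge s_k$;
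- $\sum_{j=s_k}^s\nu_j<-\sqrt{2\alpha}\,D_k$ for some $s$ in stage $k$. For $k=0$, the threshold is $-D_0$ instead.

Apply the maximal Azuma–Hoeffding inequality, using (11) and, for $k\ge1$, the bound $\alpha D_{k-1}^2/\Lambda_k$ on the contribution of stage $k$. The first alternative has probability at most $e^{-L_k}$, and the second at most $e^{-\Lambda_k}\le e^{-L_k}$.

Since $\Lambda_i\ge\alpha^{-2}$, every step satisfies $\eta_j\le\alpha^2D_{i(j)}/(\mu\kappa^2)$. In particular, $\eta_jG\le\alpha D_{i(j)}$.

Call step $j$ *near* if $d_j\le\alpha D_{i(j)}$. Step $1$ is near, by Lemma 1 and the choice of $I$. If step $j$ is not near, Lemma 1 and convexity give $\langle\bar g_j,e_j\rangle\ge\mu$. Combining (12) with $\sqrt z\le(z+d_j^2)/(2d_j)$ then gives
$$d_{j+1}\le d_j-\mu\eta_j+\nu_j+\frac{\eta_j^2G^2}{2d_j}\le d_j-(1-\alpha)\mu\eta_j+\nu_j.$$

Fix a step $s$, and suppose that no $\mathcal E_k$ with $k\ge i(s)$ occurs. If $s$ is near, there is nothing to prove. Otherwise let $m<s$ be the last near step, and let $k=i(m)\ge i(s)$. Then $d_{m+1}\le2\alpha D_k$, and
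$$d_s\le2\alpha D_k-(1-\alpha)\mu(H_{m+1}-H_s)+\sum_{j=m+1}^{s-1}\nu_j.$$
The last sum is the difference of two partial sums that start at $s_k$.

If $k=0$, this sum is at most $2D_0$, so $d_s\le3D_0$.

If $k\ge1$, it is at most $(1-2\sqrt\alpha+\sqrt{2\alpha})D_k$. Moreover, $\mu H_{m+1}\ge D_{k-1}\ge(1-\alpha)D_k$. Since $\alpha\le1/64$,
$$d_s\le\mu H_s+\big(4\alpha-2\sqrt\alpha+\sqrt{2\alpha}\big)D_k\le\mu H_s\le D_{i(s)}.\qquad∎$$
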